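# A Phase Law for Hierarchical Online Convex Optimization with Linear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization (OCO) in a master-worker network where each worker obtains its own data after $\tau_{\rm l}$ slots and the data of the others after $\tau>\tau_{\rm l}$ slots. Each worker has an arbitrarily varying smooth convex loss, applied to a linear mixture of all the decisions. The mixing matrix $A$ is fixed and known, has full row rank, and has no block-diagonal right inverse. Decisions are unconstrained, benchmarks are bounded, and the gradients at the origin have bounded second moments. We show that the minimax regret is governed by the effective delay
$$\tau_{\rm e}=\tau_{\rm l}^{\theta^\star}\tau^{1-\theta^\star},\qquad \theta^\star=1-\tfrac{2}{\pi}\phi(A),$$
where $\phi(A)\in[0,\pi/2]$ is the infimal sector angle of $A$ under block-diagonal scaling. Up to an additive $\mathcal O(\tau)$, the static regret is of order $\sqrt{\tau_{\rm e}T}$ for convex losses and $\tau_{\rm e}\log(1+T/\tau)$ for strongly convex losses. For the latter we also determine the dynamic regret under any budget on the squared path-length. The bounds match up to constants when the infimum is attained, and otherwise up to an arbitrarily small power of $\tau/\tau_{\rm l}$. With surely bounded gradients, the lower bounds lose at most a factor of order $\log T$ in $\tau_{\rm e}$.

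## I. Introduction

Online convex optimization (OCO) models sequential decisions against convex costs that may change arbitrarily [2], [3]. Delayed feedback is expensive in this model. When every cost is revealed after $\tau$ slots, the optimal regret over $T$ slots grows from $\sqrt T$ to $\sqrt{\tau T}$ [4], [5].

A network usually has more than one delay. A base station learns the demands of its own users quickly, and those of other cells only through a central controller. Its decision nevertheless affects all the cells through interference. Wang, Liang, Dong, Boudreau, and Abou-zeid [1] formulated this situation as hierarchical OCO. Workers see their own data after a local delay $\tau_{\rm l}$, a master relays global information after a further delay $\tau_{\rm r}$, and the cost is non-separable. Their HiOCO algorithm combines delayed global descent with timely local descent.

The purpose of this architecture is to profit from timely local data, but the size of the profit has not been determined. The bounds in [1] depend explicitly only on the total delay $\tau=\tau_{\rm l}+\tau_{\rm r}$. Any benefit of timeliness is contained in gradient-error terms that are left unevaluated. It is not even clear that a worst-case benefit exists. A worker's partial gradient depends on the current data of the other workers, and those data can change completely from one slot to the next.

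In this work, we determine the benefit for costs $f_t(x)=\sum_c\ell_t^c((Ax)^c)$, where $\ell_t^c$ is a smooth convex loss private to worker $c$. We assume that $A$ is fixed, known, and of full row rank, that decisions are unconstrained, and that benchmarks are bounded. Our contributions are as follows.

- We identify a *phase* $\phi(A)\in[0,\pi/2]$ that decides how the two delays combine. The effective delay is their geometric mean with weight $\theta^\star=1-2\phi(A)/\pi$ on the local delay. Every weight in $[0,1]$ already occurs with two scalar workers. For example, $A=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$ and $\tau_{\rm l}=1$ give convex regret $\Theta(\tau^{1/4}\sqrt T+\tau)$ for $T\ge\tau$, when gradients are bounded in mean square.

- We give an algorithm that achieves every weight below $\theta^\star$, and $\theta^\star$ itself when the infimum defining $\phi(A)$ is attained. The master runs delayed gradient descent. Each worker corrects the master's decision by passing its own loss gradients through a filter of fractional order. One exchange with the master every $\tau$ slots suffices.

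- We prove matching lower bounds for all algorithms, with no limit on computation or message size, provided $A$ has no block-diagonal right inverse. They rest on a Gaussian process with long memory in which no worker can predict its partial gradient from its own past. The bounds hold under a second-moment constraint on the gradients, and with a logarithmic loss under a sure constraint.

Section II reviews related work. Section III gives the model and defines the phase. Section IV presents the algorithm and the regret bounds. Section V treats surely bounded gradients, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

Table I compares the dependence on delay. The rows concern different cost classes. In particular, [1] allows general coupling and constraints, which we do not.

**Table I. Dependence of regret bounds on delay**

| Reference | Timely local data | Cost and benchmark | Regret |
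|---|---|---|---|
| [4], [5] | No | Convex, static | $\Theta(\sqrt{\tau T})$ |
| [3], [4] | No | Strongly convex, static | $\mathcal O(\tau\log T)$ |
| [1] | Yes | Strongly convex, per-slot minimizers | $\mathcal O(\min\{\max\{\tau\Pi^\star_T,\Delta_T\},\max\{\tau^2\Pi^\star_{2,T},\Delta_{2,T}\}\})$ |
| Corollary 6 | Yes | Convex, static | $\Theta(\tau+\sqrt{\tau_{\rm e}T})$ |
| Corollary 6 | Yes | Strongly convex, squared path-length $V$ | $\Theta(\tau+\tau_{\rm e}\log(1+\frac T\tau)+(\tau_{\rm e}T)^{2/3}V^{1/3}+\tau^2V)$ |

Here $\Pi_T^\star,\Pi_{2,T}^\star$ are the path-length and squared path-length of the minimizers, and $\Delta_T,\Delta_{2,T}$ are accumulated gradient errors. The last two rows are capped at $T$ and assume that $\theta^\star$ is attainable (Section III-C).

### A. OCO with Delayed Feedback

Interleaving copies of an undelayed algorithm is optimal for a single fixed delay [4], and [5] extends this reduction to variable delays. The penalty is smaller for smooth stochastic costs [6] and for predictable gradients [7]. We assume neither independence nor predictability. Dynamic regret against arbitrary benchmark sequences is studied under delay in [8], and for strongly convex costs without delay in [9].

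### B. Distributed OCO and Team Decisions

The multi-agent results in [10]–[12] concern agents that each choose a whole decision vector. Non-separable costs with one block per agent are treated in [13], [14], where network-dependent factors multiply $\sqrt T$. Competitive ratios with local predictions are studied in [15].

The value of local information is a classical subject of team theory [16]. Moeller and Krishnamachari [17] compare fresh local and stale global observations for quadratic costs in a stationary environment. Their comparison excludes architectures that use both. To our knowledge, the minimax interaction of the two delays has not been determined before.

### C. Matrix Phases and Fractional Differences

Our tools come from other areas. Matrix phases are developed in [18]. For scalar blocks, our $\phi(A)$ is a version of the essential phase of [19] that also allows sign changes, and Lemma 1 uses the small-phase argument of that literature. The case $\theta^\star=0$ of Lemma 3 is a block form of the diagonal-stability alternative of [20].

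Fractional differences are standard in time series [21], and our filter is a discrete Cole–Cole filter [22]. At order one, its use resembles elastic averaging [23]. The process in Lemma 4 is a discrete analogue of time-irreversible multivariate fractional Gaussian noise [24]. Our contribution is to show that these objects form an optimal strategy and a worst-case environment for the same online problem.

## III. System Model and Problem Formulation

### A. System Model

There are $C$ workers and one master. In slot $t\in\{1,\dots,T\}$, worker $c$ chooses $x_t^c\in\mathbb R^{n_c}$. The joint decision $x_t\in\mathbb R^n$ produces the output $Ax_t\in\mathbb R^m$, whose block $(Ax_t)^c\in\mathbb R^{m_c}$ belongs to worker $c$. The matrix $A$ is known and has rank $m$. The local data of worker $c$ is a loss function $\ell_t^c:\mathbb R^{m_c}\to\mathbb R$.

As in [1], the local delay is an integer $\tau_{\rm l}\ge0$, the round-trip delay to the master is an integer $\tau_{\rm r}\ge1$, and $\tau=\tau_{\rm l}+\tau_{\rm r}$. An *algorithm* chooses $x_t^c$ as a square-integrable function of
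$$\{\ell_s^c: s\le t-\tau_{\rm l}\},\qquad\{\ell_s^l:s\le t-\tau,\ 1\le l\le C\},$$
and a shared random seed. This covers every protocol through the master. Workers do not observe the outputs, so decisions cannot be used for signaling.

### B. Problem Formulation

Write $\ell_t(z)=\sum_c\ell_t^c(z^c)$. The global cost is $f_t(x)=\ell_t(Ax)$. The partial gradient of worker $c$ is $(A^\top\nabla\ell_t(Ax))^c$. It depends on both the data and the decisions of the other workers.

An *environment* is a possibly random sequence of losses $\ell_t$ and benchmark decisions $u_t$, independent of the algorithm's seed. The benchmark may depend on all the losses. Put $v_t=Au_t$, and fix $L,\sigma,R>0$, $\mu\in[0,L]$, and $V\ge0$.

**Assumption 1.** Each $\ell_t^c$ is $\mu$-strongly convex and $L$-smooth, and $\mathbb E\|\nabla\ell_t(0)\|^2\le\sigma^2$.

**Assumption 2.** Surely, $\|v_t\|\le R$ for all $t$, and $\sum_{t=2}^T\|v_t-v_{t-1}\|^2\le V$.

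Assumption 1 includes every deterministic sequence of such losses with $\|\nabla\ell_t(0)\|\le\sigma$. Since $A$ is onto, we may specify a benchmark by its outputs $v_t$.

### C. Performance Metric and Measure of Coupling

The minimax regret is
$$\mathrm{RE}_T^\star=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$
Static regret is the case $V=0$.

For a real square matrix $M$, let $M_{\rm s}$ and $M_{\rm a}$ be its symmetric and antisymmetric parts. Its *sector angle* $\angle M$ is the least $\phi\ge0$ such that $|\arg(q^*Mq)|\le\phi$ for every complex vector $q$ with $q^*Mq\ne0$. For $0<\phi<\pi/2$,
$$\angle M\le\phi\iff H_\phi(M):=\sin\phi\,M_{\rm s}+\mathrm i\cos\phi\,M_{\rm a}\succeq0.\tag{1}$$
Indeed, $q^*H_\phi(M)q=\sin\phi\operatorname{Re}(q^*Mq)-\cos\phi\operatorname{Im}(q^*Mq)$, and conjugating $q$ changes the sign of the imaginary part.

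A *local gain* is a real block-diagonal matrix $K$, with blocks $K^c\in\mathbb R^{n_c\times m_c}$, such that $(AK)_{\rm s}\succeq I$. Define
$$\phi(A)=\inf_{K\text{ a local gain}}\angle(AK),\qquad\theta^\star=1-\frac2\pi\phi(A),$$
with $\phi(A)=\pi/2$ if no local gain exists. Thus $\theta^\star>0$ exactly when a local gain exists. By (1), $\phi(A)$ can be computed by bisection over linear matrix inequalities.

Call $\theta\in[0,1]$ *attainable* if $\theta=0$, or if some local gain satisfies
$$\angle(AK)\le\tfrac\pi2(1-\theta).\tag{2}$$
Every $\theta\in[0,\theta^\star)$ is attainable. With $0^0=1$, put
$$\tau_\theta=\tau_{\rm l}^\theta\tau^{1-\theta},\qquad\tau_{\rm e}=\tau_{\theta^\star}.$$

All our results concern the two cases in the following definition:
$$\Psi(s)=\begin{cases}\min\{T,\ \tau+\sqrt{sT}\},&\mu=0,\ V=0,\\[3pt] \min\{T,\ \tau+s\log(1+T/\tau)+(sT)^{2/3}V^{1/3}+\tau^2V\},&\mu>0,\ V\ge0.\end{cases}$$
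Constants in $\mathcal O,\Omega,\Theta$ may depend on $A,K,\mu,L,\sigma,R$. They never depend on $T,V,\tau_{\rm l},\tau$.

## IV. Hierarchical OCO with Fractional Filtering

### A. Algorithm Description

Fix an attainable $\theta$. If $\theta>0$, take a local gain $K$ satisfying (2) and let $\kappa=\|AK\|\ge1$. If $\theta=0$, take $K=0$ and $\kappa=1$. Define filter coefficients by
$$a(\zeta)=\sum_{j\ge0}a_j\zeta^j=\frac1{1+\tau^\theta(1-\zeta)^\theta}.\tag{3}$$

Divide time into blocks $I_k=\{(k-1)\tau+1,\dots,k\tau\}$ for $k\le B=\lfloor T/\tau\rfloor$. The workers play zero in any remaining slots. Block $k$ uses step sizes
$$0<\epsilon_k\le\bar\epsilon:=\frac1{2L\kappa^2},\qquad\eta_k=\frac{\epsilon_k}{40\tau}.$$

*1) Master Node's Algorithm.* The master maintains a target output $y_k$. Let $A^+$ be a right inverse of $A$, and let $\mathcal P$ be the projection onto $\{y:\|y\|\le R\}$.

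> **Algorithm 1 (master)**
> 1. Set $y_1=y_2=0$.
> 2. On receiving the sums $S_k=(S_k^c)_c$, set $y_{k+2}=\mathcal P(y_k-\eta_kS_k)$.
> 3. Send $y_{k+2}^c$ and $(A^+y_{k+2})^c$ to each worker $c$.

*2) Worker Node $c$'s Algorithm.* The worker evaluates the gradients of its own losses at the target, and filters those from the current block.

> **Algorithm 2 (worker $c$, block $k$)**
> 1. When $\ell_s^c$ arrives for $s\in I_k$, compute $g_s^c=\nabla\ell_s^c(y_k^c)$.
> 2. In slot $t\in I_k$, play
> $$x_t^c=(A^+y_k)^c-\epsilon_kK^c\sum_{s\in I_k,\ s\le t-\tau_{\rm l}}a_{t-s}\,g_s^c.$$
> 3. In slot $k\tau+\tau_{\rm l}$, upload $S_k^c=\sum_{s\in I_k}g_s^c$.

The reply arrives by slot $(k+1)\tau$, before block $k+2$ begins. The algorithm therefore respects both delays.

**Remark 1.** Delayed descent pays a penalty proportional to $\|S_k\|^2$, which is large when the gradients persist through a block. The local correction earns a profit on such gradients, and this profit cancels the penalty. An individual correction may increase the cost, so only the total profit is controlled. A filter of order $\theta$ adds a phase of at most $\pi\theta/2$, and (2) keeps the combined phase of filter and coupling within $\pi/2$.

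### B. Regret Bounds

For sequences indexed by $\mathbb Z$, we use the $\ell_2$ norm and inner product, and write $(\Delta\psi)_t=\psi_t-\psi_{t-1}$. Let $\rho=(\tau_{\rm l}/\tau)^\theta$, so that $\rho\tau=\tau_\theta$. The first lemma makes Remark 1 precise.

**Lemma 1.** Let $g$ be a finitely supported sequence in $\mathbb R^m$. Put $w_t=\sum_{j\ge0}a_jg_{t-j}$ and $\tilde w_t=\sum_{j\ge\tau_{\rm l}}a_jg_{t-j}$.

i) If $\theta>0$, then $\langle g,AKw\rangle\ge\|w\|^2$ and $\|w-\tilde w\|\le\min\{1,3\rho\}\|g\|$.

ii) Every finitely supported $\psi$ satisfies $\langle g,\psi\rangle\le2\|w\|\big(\|\psi\|^2+\tau^2\|\Delta\psi\|^2\big)^{1/2}$.

*Proof:* See Appendix A.

**Theorem 2.** Under Assumptions 1 and 2, every attainable $\theta$ satisfies
$$\mathrm{RE}_T^\star=\mathcal O(\Psi(\tau_\theta)).$$
The bound $\mathcal O(T)$ is achieved by playing zero. The other branch of $\Psi$ is achieved by Algorithms 1 and 2, with step sizes depending on $T,V,\mu,L,\kappa,\theta$ and the delays.

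*Proof:* See Appendix B.

We next show that no algorithm achieves an exponent larger than $\theta^\star$. The obstruction to a smaller sector angle is a dual matrix. Write $[M]^{cc}$ for the $c$th diagonal block of $M$.

**Lemma 3.** If $\theta^\star<1$, there is a real $m\times m$ matrix $\Gamma$ with
$$\operatorname{tr}\Gamma=\tfrac12,\qquad\angle\Gamma\le\tfrac\pi2\theta^\star,\qquad[A^\top\Gamma]^{cc}=0\ \text{ for all }c.$$

*Proof:* See Appendix C.

We use multiples of $\Gamma$ as the lagged covariances of the data. The zero blocks make each worker's own past useless to it. The sector angle determines how slowly the covariances can decay.

**Lemma 4.** If $\tau_{\rm e}>0$, there are an integer $F\in[\tau/2,\tau]$ and centered jointly Gaussian vectors $\xi_1,\dots,\xi_F\in\mathbb R^m$ with the following properties.

i) $\mathbb E\|\xi_t\|^2=1$ and $\mathbb E\langle\xi_t,\xi_s\rangle\ge0$ for all $s,t$.

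ii) $(A^\top\xi_t)^c$ is independent of $\{\xi_s^c:s\le t-\tau_{\rm l}\}$ for all $c,t$.

iii) $\mathbb E\|\sum_{t=1}^F\xi_t\|^2\ge F\tau_{\rm e}/4$.

*Proof:* See Appendix D.

**Theorem 5.** Suppose that no block-diagonal $K$ satisfies $AK=I$. Under Assumptions 1 and 2,
$$\mathrm{RE}_T^\star=\Omega(\Psi(\tau_{\rm e})).$$

*Proof:* See Appendix E.

In the excluded case, each worker can set its own output without affecting the others, so no master is needed.

### C. Discussion on the Regret Bounds

Together, Theorems 2 and 5 give our main result.

**Corollary 6 (phase law).** Suppose that $A$ has full row rank and no block-diagonal right inverse, and let Assumptions 1 and 2 hold.

i) If $\theta^\star$ is attainable or $\tau_{\rm l}=0$, then
$$\mathrm{RE}_T^\star=\Theta\big(\Psi(\tau_{\rm l}^{\theta^\star}\tau^{1-\theta^\star})\big).$$

ii) Otherwise, for every $\delta>0$, the upper and lower bounds differ by a factor $\mathcal O_\delta((\tau/\tau_{\rm l})^\delta)$.

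iii) If all blocks are scalar and $A$ is irreducible, then $\theta^\star$ is attainable.

*Proof:* See Appendix F.

**Remark 2 (two workers).** Let $A=\left(\begin{smallmatrix}1&\alpha\\\beta&1\end{smallmatrix}\right)$ with $\alpha\beta\ne1$. Then
$$\theta^\star=\begin{cases}1-\frac2\pi\arctan\sqrt{-\alpha\beta},&\alpha\beta<0,\\1,&0\le\alpha\beta<1,\\0,&\alpha\beta>1.\end{cases}$$
To see this, note that a local gain has positive diagonal entries $k_1,k_2$. Put $r=\sqrt{k_2/k_1}$ and $p=(\alpha r+\beta/r)/2$. The matrix $AK$ is congruent to $\left(\begin{smallmatrix}1&\alpha r\\\beta/r&1\end{smallmatrix}\right)$, whose symmetric part is positive definite exactly when $|p|<1$. In that case (1) gives $\tan^2\angle(AK)=(p^2-\alpha\beta)/(1-p^2)$. Taking the infimum over $r$ gives the formula.

Thus weak interference of equal signs makes the remote delay an additive cost. Strong interference of equal signs leaves the order of the regret independent of the local delay. Interference of opposite signs produces every exponent in between.

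**Remark 3 (larger networks).** If $n_c=m_c$ for all $c$ and $A$ is symmetric positive definite, then $\theta^\star=1$, however strong the coupling is.

Fractional exponents also arise with nonnegative interference. Consider the directed ring $A=I+\alpha P$, with $P$ the cyclic shift and $0<\alpha<1$. Averaging a local gain over cyclic shifts shows that a multiple of $I$ is optimal. Since $A$ is normal, $\phi(A)=\max_j|\arg(1+\alpha e^{2\pi\mathrm ij/C})|$. This tends to $\arcsin\alpha$ as $C\to\infty$.

**Remark 4 (zero local delay).** For $\tau_{\rm l}=0$, the main setting of [1], Corollary 6 is a dichotomy. If a local gain exists, the static regret is $\Theta(\min\{T,\tau\})$, which is bounded in $T$. Otherwise $\tau_{\rm e}=\tau$, even though each worker sees its current loss before acting.

**Remark 5 (choice of benchmark).** The term $\tau^2V$ in Theorem 5 is forced by a benchmark consisting of per-slot minimizers. Local data therefore cannot improve the order $\min\{T,\tau^2\Pi^\star_{2,T}\}$ for that benchmark. Their value appears when the benchmark moves more slowly than the data.

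**Remark 6 (more general costs).** The proof of Theorem 2 uses separability of $\ell_t$ only to let worker $c$ compute $g_t^c$. If the master broadcasts $y_k$, the theorem holds for any $\mu$-strongly convex, $L$-smooth $\ell_t$ whose $c$th partial gradient worker $c$ can evaluate after $\tau_{\rm l}$ slots. This allows, for example, a known smooth convex regularizer that couples the outputs.

## V. Extension to Surely Bounded Gradients

The environments behind Theorem 5 are Gaussian. We now show that the exponent does not depend on their unbounded tails. Let $\mathrm{RE}_T^{\rm b}$ be the minimax regret when Assumption 1 is strengthened to require $\|\nabla\ell_t(0)\|\le\sigma$ surely. The supremum may then be taken over deterministic environments.

**Theorem 7.** Suppose that $A$ has full row rank and no block-diagonal right inverse. For every attainable $\theta$,
$$\Omega\big(\Psi(\tau_{\rm e}/\log(2T))\big)\le\mathrm{RE}_T^{\rm b}\le\mathcal O(\Psi(\tau_\theta)).$$

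*Proof:* See Appendix G.

In this setting Algorithm 2 satisfies $\|x_t\|\le\|A^+\|R+\bar\epsilon\|K\|(\sigma+LR)$, because the $a_j$ are nonnegative with sum at most one. Theorem 7 therefore also holds when the decisions are restricted to a set containing this ball.

## VI. Conclusions

We have determined the value of timely local data in hierarchical OCO with smooth losses, unconstrained decisions, and a fixed linear coupling of full row rank. The local and total delays combine as a weighted geometric mean, and the weight is set by the phase of the coupling matrix under local scaling. A scaling with small phase yields an algorithm based on a fractional filter. The dual certificate yields a long-memory environment with the matching exponent.

Our results do not cover active constraints, time-varying coupling, or matrices without full row rank. We also leave open whether the logarithm in Theorem 7 can be removed.

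## Appendix A: Proof of Lemma 1

Let $\theta>0$. We have $(1-\zeta)^\theta=1-p(\zeta)$, where $p$ has nonnegative coefficients summing to one. Hence
$$a(\zeta)=\frac1{1+\tau^\theta}\sum_{i\ge0}\Big(\frac{\tau^\theta p(\zeta)}{1+\tau^\theta}\Big)^i,$$
so $a_j\ge0$ and $\sum_ja_j=1$. For $\theta=0$, we have $a(\zeta)=1/2$.

For $|\zeta|=1$, write $\hat g=\sum_tg_t\zeta^t$, and let $\int$ denote the average over the unit circle. Then $\hat g=(1+\tau^\theta(1-\zeta)^\theta)\hat w$.

We first prove claim i). By Parseval's identity,
$$\langle g,AKw\rangle=\int\operatorname{Re}(\hat w^*AK\hat w)+\tau^\theta\int\operatorname{Re}\Big(\overline{(1-\zeta)^\theta}\;\hat w^*AK\hat w\Big).$$
The first integral is at least $\|w\|^2$, since $(AK)_{\rm s}\succeq I$. The second integrand is nonnegative by (2) and $|\arg(1-\zeta)^\theta|\le\pi\theta/2$.

Next, $\|w-\tilde w\|\le\|g\|\sum_{j<\tau_{\rm l}}a_j$. This sum is at most one, and it vanishes if $\tau_{\rm l}=0$. If $\tau_{\rm l}\ge1$, take $r=1-1/\tau_{\rm l}$ to get
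$$\sum_{j<\tau_{\rm l}}a_j\le r^{-(\tau_{\rm l}-1)}a(r)\le e\,(\tau_{\rm l}/\tau)^\theta\le3\rho.$$

We now prove claim ii). On the unit circle,
$$|a(\zeta)|^{-2}\le\big(1+(\tau|1-\zeta|)^\theta\big)^2\le4\big(1+\tau^2|1-\zeta|^2\big).$$
The claim follows by applying the Cauchy–Schwarz inequality to $\langle g,\psi\rangle\le\int\|\hat w\|\,|a|^{-1}\|\hat\psi\|$. ∎

## Appendix B: Proof of Theorem 2

By convexity, playing zero incurs expected regret at most $\sigma R$ per slot. This gives the bound $\mathcal O(T)$, and it shows that the slots after block $B$ cost $\mathcal O(\tau)$. Assume $B\ge1$.

*Step 1: One block.* Fix $k$. Let $g_t=\nabla\ell_t(y_k)$ on $I_k$ and $g_t=0$ elsewhere, and define $w,\tilde w$ as in Lemma 1. Then $Ax_t=y_k-\epsilon_kAK\tilde w_t$ on $I_k$.

Suppose $\theta>0$, and put $\rho'=\min\{1,3\rho\}$. Smoothness, the inequality $L\kappa^2\epsilon_k\le1/2$, and Lemma 1 i) give
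$$\begin{aligned}\sum_{t\in I_k}\big(\ell_t(Ax_t)-\ell_t(y_k)\big)&\le-\epsilon_k\langle g,AK\tilde w\rangle+\frac{\epsilon_k}4\|\tilde w\|^2\\&\le-\epsilon_k\|w\|^2+\epsilon_k\kappa\rho'\|g\|^2+\frac{\epsilon_k}2\big(\|w\|^2+\rho'^2\|g\|^2\big)\\&\le-\frac{\epsilon_k}2\|w\|^2+5\kappa\rho\epsilon_k\|g\|^2.\end{aligned}\tag{4}$$
The final bound also holds for $\theta=0$. In that case the left side is zero, $w=g/2$, and $\rho=1$.

Let $\bar v_k$ be the average of $v_t$ on $I_k$. Put $D_k=\|y_k-\bar v_k\|^2$ and $V_k=\sum_{t-1,t\in I_k}\|v_t-v_{t-1}\|^2$. Strong convexity and Jensen's inequality give
$$\sum_{t\in I_k}\big(\ell_t(y_k)-\ell_t(v_t)\big)\le\langle S_k,y_k-\bar v_k\rangle+\sum_{t\in I_k}\langle g_t,\bar v_k-v_t\rangle-\frac{\mu\tau}2D_k.\tag{5}$$
Since $\|\bar v_k\|\le R$, the master's update satisfies
$$\langle S_k,y_k-\bar v_k\rangle\le\frac{D_k-\|y_{k+2}-\bar v_k\|^2}{2\eta_k}+\frac{\eta_k}2\|S_k\|^2.\tag{6}$$

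Consider any sequence $\psi$ on $I_k$ with $\|\psi_t\|\le M$ and squared path-length $V'$. Extend it linearly to zero over $\tau$ steps on each side. Then $\|\psi\|^2\le3\tau M^2$ and $\|\Delta\psi\|^2\le V'+2M^2/\tau$. Lemma 1 ii) gives
$$\langle g,\psi\rangle\le2\|w\|\sqrt{5\tau M^2+\tau^2V'}.$$
Taking $\psi$ constant on $I_k$ yields $\|S_k\|^2\le20\tau\|w\|^2$. Taking $\psi_t=\bar v_k-v_t$, we may use $M^2=\tau V_k$ and $V'=V_k$. Therefore
$$\frac{\eta_k}2\|S_k\|^2\le\frac{\epsilon_k}4\|w\|^2,\qquad\sum_{t\in I_k}\langle g_t,\bar v_k-v_t\rangle\le\frac{\epsilon_k}4\|w\|^2+\frac{24\tau^2V_k}{\epsilon_k}.\tag{7}$$

When we combine (4)–(7), the terms in $\|w\|^2$ cancel. The regret on $I_k$ is at most
$$\frac{D_k-\|y_{k+2}-\bar v_k\|^2}{2\eta_k}-\frac{\mu\tau}2D_k+5\kappa\rho\epsilon_k\|g\|^2+\frac{24\tau^2V_k}{\epsilon_k}.\tag{8}$$
Moreover, $\|g_t\|\le\|\nabla\ell_t(0)\|+LR$. Hence $\mathbb E\|g\|^2\le\tau G^2$, where $G=\sigma+LR$.

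*Step 2: The case $\mu=V=0$.* Use a constant step size $\epsilon_k=\epsilon$. The first term of (8) telescopes separately over odd and even $k$. The expected regret on the blocks is at most
$$40\tau R^2/\epsilon+5\kappa\rho\epsilon G^2T.$$
Choose $\epsilon=\min\{\bar\epsilon,\sqrt{\tau/(\rho T)}\}$, or $\epsilon=\bar\epsilon$ if $\rho=0$. This gives $\mathcal O(\tau+\sqrt{\tau_\theta T})$.

*Step 3: The case $\mu>0$.* For $\epsilon\in[0,\bar\epsilon]$, set
$$\epsilon_k=\max\Big\{\epsilon,\ \big(1/\bar\epsilon+\mu(k-1)/160\big)^{-1}\Big\}.$$
Then $\frac1{2\eta_{k+2}}-\frac1{2\eta_k}\le\frac{\mu\tau}4$. For $k\le B-2$, put $\delta_k=\|\bar v_{k+2}-\bar v_k\|$. Since $\|y_{k+2}-\bar v_k\|^2\ge D_{k+2}-2\delta_k\sqrt{D_{k+2}}$, we have
$$-\frac{\|y_{k+2}-\bar v_k\|^2}{2\eta_k}\le-\frac{D_{k+2}}{2\eta_k}+\frac{\mu\tau}4D_{k+2}+\frac{\delta_k^2}{\mu\tau\eta_k^2}.$$
For $k>B-2$, we drop this nonpositive term. In the sum of (8), every $D_k$ with $k\ge3$ now has a nonpositive coefficient. The terms in $D_1$ and $D_2$ contribute $\mathcal O(\tau)$. Furthermore,
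$$\sum_k\delta_k^2\le\frac1\tau\sum_{t\le T-2\tau}\|v_{t+2\tau}-v_t\|^2\le4\tau V,\qquad\sum_k\epsilon_k\le B\epsilon+\mathcal O(\log(1+B)).$$
The expected regret is thus
$$\mathcal O\big(\tau+\rho\tau\log(1+T/\tau)+\rho\epsilon T+\tau^2V/\epsilon^2\big),$$
where the last term is absent if $V=0$.

Take $\epsilon=\min\{\bar\epsilon,(\tau^2V/(\rho T))^{1/3}\}$, or $\epsilon=\bar\epsilon$ if $\rho=0$. The last two terms become $\mathcal O((\tau_\theta T)^{2/3}V^{1/3}+\tau^2V)$. ∎

## Appendix C: Proof of Lemma 3

Fix $0<\phi<\phi(A)$. The map $H_\phi$ is a real-linear bijection from real matrices to Hermitian matrices. Direct expansion gives
$$\operatorname{tr}\big(H_\phi(M)H_{\pi/2-\phi}(\Gamma)\big)=\sin\phi\cos\phi\operatorname{tr}(M^\top\Gamma).\tag{9}$$

The subspace $\{H_\phi(AK):K\text{ block-diagonal}\}$ contains no positive definite matrix. Otherwise a multiple of the corresponding $K$ would be a local gain with $\angle(AK)\le\phi$, by (1). By the separating hyperplane theorem, some nonzero Hermitian $W\succeq0$ is orthogonal to this subspace.

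Write $W=H_{\pi/2-\phi}(\Gamma)$. By (1), $\angle\Gamma\le\pi/2-\phi$. By (9), $\operatorname{tr}(K^\top A^\top\Gamma)=0$ for every block-diagonal $K$, so $[A^\top\Gamma]^{cc}=0$ for all $c$. Since $\operatorname{tr}\Gamma=\operatorname{tr}W/\cos\phi>0$, we can normalize to $\operatorname{tr}\Gamma=1/2$.

Both $W$ and its complex conjugate are positive semidefinite. Hence $\Gamma_{\rm s}\succeq0$ and $\|\Gamma_{\rm a}\|\le\cot\phi\,\|\Gamma_{\rm s}\|\le\frac12\cot\phi$. The normalized matrices therefore stay bounded as $\phi\uparrow\phi(A)$. Any limit point has the required properties. ∎

## Appendix D: Proof of Lemma 4

Write $\theta=\theta^\star$. If $\theta=0$, the matrix $\Gamma$ of Lemma 3 is symmetric positive semidefinite. Take $F=\tau$, and let all $\xi_t$ equal one sample from $\mathcal N(0,2\Gamma)$. Claims i) and iii) are immediate. Claim ii) follows from $[A^\top\Gamma]^{cc}=0$.

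Now let $\theta>0$. Then $\tau_{\rm l}\ge1$, because $\tau_{\rm e}>0$. Take $\Gamma$ from Lemma 3 if $\theta<1$, and $\Gamma=I/(2m)$ if $\theta=1$. Define $b_j$ by $\sum_{j\ge0}b_j\zeta^j=(1-\zeta)^{\theta-1}$, with $b_j=0$ for $j<0$. Then $b_0=1$ and $b_j\ge0$.

Let $N=\lfloor\tau/\tau_{\rm l}\rfloor$. We claim that there are centered jointly Gaussian vectors $X_1,\dots,X_N$ with
$$\mathbb E X_iX_j^\top=b_{i-j}\Gamma+b_{j-i}\Gamma^\top.\tag{10}$$
The block matrix in (10) is symmetric. Its quadratic form at real vectors $q_1,\dots,q_N$ is
$$2\sum_{i,j}b_{i-j}q_i^\top\Gamma q_j=\lim_{r\uparrow1}2\int\operatorname{Re}\big((1-r\zeta)^{\theta-1}\hat q^*\Gamma\hat q\big).$$
The two factors have arguments at most $\frac\pi2(1-\theta)$ and $\frac\pi2\theta$ in absolute value. The form is therefore nonnegative, which proves the claim.

Taking traces gives $\mathbb E\|X_i\|^2=1$, and $\mathbb E\langle X_i,X_j\rangle=b_{i-j}/2\ge0$ for $i>j$. Also, for $i>j$,
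$$\mathbb E\,(A^\top X_i)^c(X_j^c)^\top=b_{i-j}[A^\top\Gamma]^{cc}=0.$$
Here the second factor vanishes if $\theta<1$, and the first vanishes if $\theta=1$. By Gaussianity, $(A^\top X_i)^c$ is independent of $(X_j^c)_{j<i}$.

Next, $\mathbb E\|\sum_iX_i\|^2=\sum_{j=0}^{N-1}(N-j)b_j$. This is the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{\theta-3}$, which equals
$$\prod_{j=1}^{N-1}\frac{j+2-\theta}j=N\prod_{j=2}^N\Big(1+\frac{1-\theta}j\Big)\ge N\prod_{j=2}^N\Big(1+\frac1j\Big)^{1-\theta}\ge\frac{N^{2-\theta}}2.$$

Let $F=N\tau_{\rm l}\in[\tau/2,\tau]$ and $\xi_t=X_{\lceil t/\tau_{\rm l}\rceil}$. Claim i) holds. Claim ii) holds because $s\le t-\tau_{\rm l}$ implies $\lceil s/\tau_{\rm l}\rceil<\lceil t/\tau_{\rm l}\rceil$. Finally,
$$\mathbb E\Big\|\sum_t\xi_t\Big\|^2\ge\tfrac12\tau_{\rm l}^2N^{2-\theta}=\tfrac12F\,\tau_{\rm l}^\theta F^{1-\theta}\ge\tfrac14F\tau_{\rm e}.\qquad∎$$

## Appendix E: Proof of Theorem 5

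Step 1 proves that $\mathrm{RE}_T^\star=\Omega(\min\{T,\tau+\tau^2V\})$. For each remaining term $Q$ in $\Psi(\tau_{\rm e})$, we then show that either $\mathrm{RE}_T^\star=\Omega(Q)$ or $Q=\mathcal O(\tau+\tau^2V)$. These statements imply the theorem.

*Step 1: The terms $\tau$ and $\tau^2V$.* Since $A$ has no block-diagonal right inverse, there are a worker $c$ and a unit vector $q$, supported on output block $c$, that lies outside the range of the $c$th block column of $A$. Choose a unit vector $p$ orthogonal to that range with $\gamma=\langle p,q\rangle>0$. Then $\langle p,Ax\rangle$ does not depend on $x^c$.

Use the losses $\ell_t(z)=\frac L2\|z-v_t\|^2$, where $v_t$ is a multiple of $q$ with norm at most $\delta_0=\min\{R,\sigma/L\}$. The benchmark has zero loss, and only the data of worker $c$ depend on $v_t$. Suppose that the sign of $v_t$ is uniform and independent of the other workers' information. Then
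$$\mathbb E\,\ell_t(Ax_t)\ge\tfrac L2\,\mathbb E\langle p,Ax_t-v_t\rangle^2\ge\tfrac L2\gamma^2\|v_t\|^2.\tag{11}$$

First take $v_t=\pm\delta_0q$, with one random sign for all $t$. Then (11) applies for $t\le\tau$, which gives $\Omega(\min\{T,\tau\})$.

Next suppose $T\ge\tau$. Draw an independent sign for each block of $\tau$ slots. In the $i$th slot of a block, set $v_t=\pm\delta\chi_iq$, where $\chi_i=\min\{i,\tau+1-i\}/\tau$. The squared path-length is at most $4T\delta^2/\tau^2$, and $\sum_i\chi_i^2\ge\tau/16$. Take $\delta^2=\min\{\delta_0^2,\tau^2V/(4T)\}$. Inequality (11) applies in every slot and gives $\Omega(\min\{T,\tau^2V\})$.

From now on, we may assume $T\ge\tau$ and $\tau_{\rm e}>0$.

*Step 2: Noise that no worker can exploit.* Divide time into frames of length $F$. Place independent copies of the process of Lemma 4 in the $J=\lfloor T/F\rfloor$ complete frames, and set $\xi_t=0$ afterwards. Note that $JF\ge T/2$. We use losses
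$$\ell_t(z)=\langle d_t,z\rangle+\tfrac\mu2\|z\|^2,$$
where each $d_t^c$ is a function of $\xi_t^c$ and of the earlier frames.

Because $F\le\tau$, the decision $x_t^c$ depends only on the seed, the earlier frames, and the variables $\xi_s^c$ with $s\le t-\tau_{\rm l}$ in the current frame. By Lemma 4 ii), it is independent of $(A^\top\xi_t)^c$. Hence every algorithm satisfies
$$\mathbb E\langle\xi_t,Ax_t\rangle=\sum_c\mathbb E\langle(A^\top\xi_t)^c,x_t^c\rangle=0.\tag{12}$$
In particular, if $d_t=\sigma\xi_t$, the expected loss of the algorithm is nonnegative.

We also use two facts about a centered Gaussian vector $Y$. First, $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. Second, by Hölder's inequality, this implies $\mathbb E\|Y\|\ge(\mathbb E\|Y\|^2/3)^{1/2}$.

*Step 3: The term $\sqrt{\tau_{\rm e}T}$, for $\mu=0$.* Take $d_t=\sigma\xi_t$, $Y=\sum_t\xi_t$, and $v_t=-RY/\|Y\|$. By (12) and Lemma 4 iii), the expected regret is
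$$\sigma R\,\mathbb E\|Y\|\ge\sigma R\sqrt{\tau_{\rm e}T/24}.$$

*Step 4: The term $Q=(\tau_{\rm e}T)^{2/3}V^{1/3}$, for $\mu,V>0$.* Put $h_0=(\tau_{\rm e}T/V)^{1/3}$, so that $Q=\tau_{\rm e}T/h_0=h_0^2V$. If $h_0<\tau$, then $Q\le\tau^2V$. If $h_0>T/6$, then $Q\le6\tau$. Otherwise, choose a multiple $h$ of $F$ in $[h_0,2h_0]$.

Take $d_t=\sigma\xi_t$, and form $\lfloor T/(3h)\rfloor\ge T/(12h_0)$ consecutive segments of length $3h$. Index the slots of a segment by $i=1,\dots,3h$, and put
$$\chi_i=\frac{\min\{i,h,3h-i\}}h,\qquad Y=\sum_i\chi_i\xi_i,\qquad v_i=-\delta\chi_i\frac Y{\|Y\|}.$$
Here $\delta=\delta_1\sqrt{\tau_{\rm e}/h}$ and $\delta_1=\min\{1,R,\sigma/(12\mu)\}$. Set $v_t=0$ after the last segment. Then $\|v_t\|\le R$, and the squared path-length is at most
$$\frac T{3h}\cdot\frac{2\delta^2}h\le\frac{\tau_{\rm e}T}{h^3}\le V.$$

The weights $\chi_i$ are nonnegative and equal one on the middle $h/F$ frames. Lemma 4 i) and iii) therefore give $\mathbb E\|Y\|^2\ge h\tau_{\rm e}/4$. The expected regret on a segment is at least
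$$\sigma\delta\sqrt{h\tau_{\rm e}/12}-\tfrac32\mu\delta^2h\ge\sigma\delta_1\tau_{\rm e}/8.$$
It is nonnegative on the remaining slots. Summing over the segments gives $\Omega(Q)$.

*Step 5: The term $\tau_{\rm e}\log(1+T/\tau)$, for $\mu>0$.* We adapt the running-mean adversary of [25]. Put $s=\min\{\sigma/2,\mu R\}$ and $k_0=\lceil\sqrt J\rceil$. Let $\bar\xi_k$ be the average of $\xi_t$ on frame $k$, and let $\nu=\mathbb E\|\bar\xi_k\|^2\in[\tau_{\rm e}/(4F),1]$. Set $\bar d_0=0$. On frame $k$, define
$$d_t=\bar d_{k-1}+s\xi_t\mathbf 1_{k>k_0},\qquad\bar d_k=\bar d_{k-1}+\frac sk\bar\xi_k\mathbf 1_{k>k_0}.$$
After frame $J$, put $d_t=\bar d_J$. Then $\bar d_J$ is the average of all the $d_t$, and
$$\mathbb E\|\bar d_k\|^2=s^2\nu\sum_{k_0<j\le k}j^{-2}\le s^2\nu/k_0.$$
In particular, $\mathbb E\|d_t\|^2\le2s^2\le\sigma^2$.

By (12), the algorithm's expected loss in a slot of frame $k$ is at least $-\mathbb E\|\bar d_{k-1}\|^2/(2\mu)$. After frame $J$, it is at least $-\mathbb E\|\bar d_J\|^2/(2\mu)$. The best fixed output of norm at most $R$ has total loss
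$$\frac T{2\mu}\Big(-\|\bar d_J\|^2+(\|\bar d_J\|-\mu R)_+^2\Big).$$
The fourth-moment bound and $T\le2FJ$ give
$$T\,\mathbb E(\|\bar d_J\|-\mu R)_+^2\le\frac{T\,\mathbb E\|\bar d_J\|^4}{(\mu R)^2}\le6Fs^2\nu.$$
The expected regret is therefore at least
$$\frac F{2\mu}\Big(\sum_{k=1}^J\big(\mathbb E\|\bar d_J\|^2-\mathbb E\|\bar d_{k-1}\|^2\big)-6s^2\nu\Big)=\frac{Fs^2\nu}{2\mu}\Big(\sum_{k_0<j\le J}\frac1j-6\Big).$$
If $J$ exceeds a suitable absolute constant, this is $\Omega(\tau_{\rm e}\log(1+T/\tau))$. Otherwise $\tau_{\rm e}\log(1+T/\tau)=\mathcal O(\tau)$. ∎

## Appendix F: Proof of Corollary 6

If $\theta^\star$ is attainable, apply Theorems 2 and 5 directly. If $\tau_{\rm l}=0$ and $\theta^\star>0$, any attainable $\theta>0$ has $\tau_\theta=\tau_{\rm e}=0$. This proves claim i).

For claim ii), we may assume $\delta<\theta^\star$. Then $\theta^\star-\delta$ is attainable and $\tau_{\theta^\star-\delta}=\tau_{\rm e}(\tau/\tau_{\rm l})^\delta$. The claim follows from $\Psi(\lambda s)\le\lambda\Psi(s)$ for $\lambda\ge1$.

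For claim iii), we may assume $\phi(A)<\pi/2$. Normalize a minimizing sequence of local gains to unit norm, and take a limit point $K\ne0$. Then $M=AK$ satisfies $M_{\rm s}\succeq0$ and $\angle M\le\phi(A)$.

Suppose $K_{cc}=0$. Column $c$ of $M$ is then zero. Hence the $c$th diagonal entry of $M_{\rm s}$ is zero, and so is its whole $c$th row. It follows that $A_{cl}K_{ll}=0$ for every $l$. By irreducibility, $K=0$, a contradiction. Thus $K$ and $M$ are invertible.

Now let $q$ be real with $M_{\rm s}q=0$, and choose $\phi\in(\phi(A),\pi/2)$. We have $q^\top H_\phi(M)q=0$ and $H_\phi(M)\succeq0$, so $H_\phi(M)q=0$. Hence $Mq=0$ and $q=0$. Therefore $M_{\rm s}\succ0$, and a multiple of $K$ is a local gain attaining $\phi(A)$. ∎

## Appendix G: Proof of Theorem 7

The upper bound follows from Theorem 2. For the lower bound, put $\lambda^2=16\log(2T)$ and $\tau'=\tau_{\rm e}/\lambda^2$. Step 1 of Appendix E already uses surely bounded gradients, and $\tau'\log(1+T/\tau)\le\tau$. It remains to adapt Steps 3 and 4.

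First run those steps with $\xi_t/\lambda$ in place of $\xi_t$ and $\tau'$ in place of $\tau_{\rm e}$. They give benchmarks against which the regret is $\Omega(\sqrt{\tau'T})$ and $\Omega((\tau'T)^{2/3}V^{1/3})$, respectively, except when the term is $\mathcal O(\tau+\tau^2V)$. We keep these benchmarks and modify the losses.

Clip each coordinate of $\xi_t$ at $\lambda$ times its standard deviation, and call the result $\xi_t'$. The coordinate variances sum to at most one, so $\|\xi_t'\|\le\lambda$. Use
$$\ell_t(z)=\langle d_t,z\rangle+\tfrac{\mu'}2\|z\|^2,\qquad d_t=\sigma\xi_t'/\lambda,$$
where $\mu'=\mu$ if $\mu>0$, and $\mu'=L/T^2$ otherwise. Then $\|\nabla\ell_t(0)\|\le\sigma$.

Let $r_t=d_t-\sigma\xi_t/\lambda$. A standard normal variable $Z$ satisfies $\mathbb E(|Z|-\lambda)_+^2\le2e^{-\lambda^2/2}$. Hence $\mathbb E\|r_t\|^2\le2\sigma^2(2T)^{-8}$. Since $d_t^c$ is a function of $\xi_t^c$, identity (12) still holds. Thus
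$$\mathbb E\,\ell_t(Ax_t)=\mathbb E\Big[\langle r_t,Ax_t\rangle+\tfrac{\mu'}2\|Ax_t\|^2\Big]\ge-\frac{\mathbb E\|r_t\|^2}{2\mu'}.$$
The benchmark's expected total loss increases by at most $R\sum_t\mathbb E\|r_t\|+LR^2/(2T)$.

Both lower bounds therefore decrease by $\mathcal O(1/T)$. Step 1 gives $\mathrm{RE}_T^{\rm b}=\Omega(1)$, which absorbs this error. ∎

## References

[1] J. Wang, B. Liang, M. Dong, G. Boudreau, and H. Abou-zeid, "Hierarchical online convex optimization," arXiv:2106.13853, 2021.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[3] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[4] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *Proc. ICML*, 2013.

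[6] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," in *Proc. NIPS*, 2011.

[7] G. Flaspohler *et al.*, "Online learning with optimism and delay," in *Proc. ICML*, 2021.

[8] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, "Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory," arXiv:2602.06902, 2026.

[9] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," in *Proc. AISTATS*, 2022.

[10] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, vol. 23, 2022.

[11] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," in *Proc. COLT*, 2024.

[12] H. Qiu, M. Zhang, and J. Achddou, "Decentralized online convex optimization with unknown feedback delays," arXiv:2601.07901, 2026.

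[13] S. Lee, A. Nedić, and M. Raginsky, "Coordinate dual averaging for decentralized online optimization with nonseparable global objectives," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, 2018.

[14] Z. Pan, H. Lei, F. Zuo, Z. Bian, and T. Li, "Distributed online convex optimization with nonseparable costs and constraints," arXiv:2602.10452, 2026.

[15] Y. Lin, J. Gan, G. Qu, Y. Kanoria, and A. Wierman, "Decentralized online convex optimization in networked systems," in *Proc. ICML*, 2022.

[16] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[17] S. Moeller and B. Krishnamachari, "A theory of information architecture for networked decisions: Freshness, locality, and coordination," arXiv:2609.06351, 2026.

[18] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, 2020.

[19] L. Qiu, D. Wang, X. Mao, and W. Chen, "On the phases of a semi-sectorial matrix," arXiv:2205.07607, 2022.

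[20] G. P. Barker, A. Berman, and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear Multilinear Algebra*, vol. 5, 1978.

[21] J. R. M. Hosking, "Fractional differencing," *Biometrika*, vol. 68, 1981.

[22] K. S. Cole and R. H. Cole, "Dispersion and absorption in dielectrics I," *J. Chem. Phys.*, vol. 9, 1941.

[23] S. Zhang, A. Choromanska, and Y. LeCun, "Deep learning with elastic averaging SGD," in *Proc. NIPS*, 2015.

[24] P.-O. Amblard, J.-F. Coeurjolly, F. Lavancier, and A. Philippe, "Basic properties of the multivariate fractional Brownian motion," *Séminaires et Congrès*, vol. 28, 2013.

[25] E. Takimoto and M. K. Warmuth, "The minimax strategy for Gaussian density estimation," in *Proc. COLT*, 2000.
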